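\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\MLeq}[1]{\stackrel{\rm (#1)}{\leq}}
\newcommand{\MGeq}[1]{\stackrel{\rm (#1)}{\geq}}
\newcommand{\MEq}[1]{\stackrel{\rm (#1)}{=}}
\newcommand{\done}{\hfill$\blacksquare$}
\allowdisplaybreaks

\begin{document}

\title{The Exact Optimal Leakage of Randomized Encryption with an Arbitrary Key Distribution: Minimax Theorem, Near-Optimal Deterministic Ciphers}
\author{Claude}
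\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the least information that a cipher must leak when the message and the key have an arbitrary known distribution on finite alphabets and the sender may use private randomness. The answer is exact and non-asymptotic. For every bound on the error probability, the least mutual information between message and ciphertext is the value of an explicit convex program over doubly substochastic matrices. It is attained by a cipher whose ciphertexts are matchings between messages and keys. For error-free ciphers we deduce a minimax theorem: the largest Shannon or R\'enyi equivocation, and the smallest success probability of $L$ guesses, equal the limits set by attacks that only try messages and keys. For an independent message and key, the largest equivocation exceeds the expected minimum of their self-informations by between $0$ and $\frac12\log_2 e$ bits, and both constants are sharp. In that case a deterministic cipher that adds probability ranks is within $1.73$ bits of the optimum. Finally, in the deterministic framework of Oohama and Santoso for a memoryless source and key, we find the least leakage up to $O(1)$ bits and settle the remaining case $H(X)=H(K)$, where the strong converse can fail.
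\end{abstract}

\section{Introduction}

Secure transmission of a source requires a shared key, and the available key need not be uniform. Shannon~\cite{Shannon} showed that if the message $X$ can be recovered from the ciphertext $C$ and the key $K$, then
\begin{equation}\label{eq:shannon}
H(X|C)\le\min\{H(X),H(K)\}.
\end{equation}
For given distributions this bound is in general not attainable, which raises the question of what the best cipher achieves.

Much is known when the key is uniform. Hellman~\cite{Hellman} and Ahlswede~\cite{Ahlswede} studied random and explicit ciphers. Merhav and Arikan~\cite{MA} and Hayashi and Yamamoto~\cite{HY} found exponents against a guessing adversary. Khouzani and Malacaria~\cite{KM} found exactly the least leaky channel in which every output has a bounded number of preimages, which is the constraint that a uniform key imposes. For general keys, the results known to us are mainly bounds and asymptotic statements. Ho et al.~\cite{Ho} proved that error-free perfect secrecy with an independent key requires $\max_k p_K(k)\le 1/|\cX|$. Versions of (\ref{eq:shannon}) for other criteria appear in \cite{IS,IOS}, and Ryabko~\cite{Ryabko} analyzed the Vernam cipher with a biased key.

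Our starting point is the work of Oohama and Santoso~\cite{OS} on a memoryless source and a non-uniform memoryless key; see \cite{OSv} for variable-length codes. They showed that bounded leakage with error probability at most $\varepsilon\in(0,1)$ is possible if $H(X)<H(K)$ and impossible if $H(X)>H(K)$. Their bounds do not meet when $H(X)=H(K)$. Their converse rests on an inequality related to the Birkhoff--von Neumann theorem, which Iwamoto and Ohta~\cite{IO} had applied to ciphers. In those works the matrix is indexed by messages and ciphertexts, and each key is a matching.

In this paper we exchange the roles of key and ciphertext. We index the matrix by messages and keys, and let each \emph{ciphertext} be a matching. For encryption with private randomness, the converse and the construction then coincide. This gives the exact trade-off between error probability and leakage for every distribution of $(X,K)$ on finite alphabets (Theorem~\ref{th:red} and Corollary~\ref{cor:MI}). For error-free ciphers, (\ref{eq:shannon}) is replaced by the equality
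\begin{equation}\label{eq:intro}
\max_{\text{ciphers}}H(X|C)=\min_{u,v}\ \E\log\frac1{u(X)+v(K)},
\end{equation}
where $u,v\ge0$ and $\sum_xu(x)+\sum_kv(k)=1$. Shannon's bound consists of the two choices $v=0$ and $u=0$. Similar equalities hold for R\'enyi equivocations and for list guessing (Theorem~\ref{th:minimax}). The value (\ref{eq:intro}) can be approached to any fixed accuracy with a constant number of extra ciphertext bits (Theorem~\ref{th:short}).

For independent $X$ and $K$ we evaluate (\ref{eq:intro}) up to a sharp constant, and show that deterministic encryption loses less than $1.73$ bits (Theorem~\ref{th:closed}). This yields the least leakage in the framework of \cite{OS} up to $O(1)$ bits (Theorem~\ref{th:OS}), and a complete answer for $H(X)=H(K)$ (Corollary~\ref{cor:boundary}).

Several ingredients come from elsewhere. Comparing a channel with an auxiliary output distribution is familiar from the meta-converse~\cite{PPV}. The convex program behind (\ref{eq:intro}) is K\"orner's graph entropy~\cite{Korner} for the line graph of a bipartite graph, and its duality is an instance of the entropy splitting of Csisz\'ar et al.~\cite{CKLMS}. Attacks that combine message guessing with key search appear in \cite{MA}, where they are exponentially optimal for a uniform key. What is new, to our knowledge, is that these programs and attacks give the exact performance of the best cipher.

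\section{Encryption Framework}

\subsection{Preliminaries}

\noindent\underline{\it Message and Key:}
The pair $(X,K)$ takes values in a finite set $\cX\times\cK$ and has distribution $p(x,k)$. Symbols of probability zero are deleted, so the marginals $p_X,p_K$ are positive. We assume independence, written $X\perp K$, only where stated. The self-informations are $\imath_X=-\log p_X(X)$ and $\imath_K=-\log p_K(K)$. The rank $r_X(x)\in\{0,\dots,|\cX|-1\}$ is the position of $x$ in a fixed order of nonincreasing probability, and $r_K(k)$ is defined likewise. We write $\log$ for $\log_2$ and $[z]^+=\max\{z,0\}$.

\noindent\underline{\it Matrices:}
We use two sets of nonnegative matrices indexed by $\cX\times\cK$:
\[
\cA:=\{a:\ a(x,k)\le p(k|x)\ \ \forall x,k\},\qquad
\Omega:=\Bigl\{t:\ \sum_kt(x,k)\le1\ \forall x,\ \ \sum_xt(x,k)\le1\ \forall k\Bigr\}.
\]
Row $x$ of $t$ is completed to a distribution $t_x$ on $\cK\cup\{*\}$ by $t_x(k)=t(x,k)$ and $t_x(*)=1-\sum_kt(x,k)$. The distribution $a_x$ is defined in the same way.

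\noindent\underline{\it Divergences:}
For a distribution $P$ and a nonnegative vector $Q$, let
\[
D_\alpha(P\|Q)=\frac1{\alpha-1}\log\sum_{i:P(i)>0}P(i)^\alpha Q(i)^{1-\alpha},\qquad
D_1(P\|Q)=D(P\|Q)=\sum_{i:P(i)>0}P(i)\log\frac{P(i)}{Q(i)},
\]
where $\alpha>0$. These are nonnegative if $Q$ has total mass at most one. We write $(P,Q)\succeq(P',Q')$ if a single channel maps $P$ to $P'$ and $Q$ to $Q'$. By data processing, neither $D_\alpha$ nor any $f$-divergence increases from $(P,Q)$ to $(P',Q')$.

\subsection{Basic System Description}

A \emph{cipher} consists of a finite set $\cC$, a channel $\Phi$ from $\cK\times\cX$ to $\cC$, and a map $\Psi:\cK\times\cC\to\cX$. It is used as follows.
\begin{itemize}
\item[1)] {\it Encryption:} The sender draws $C$ from $\Phi(\cdot|K,X)$, using randomness that is shared with nobody.
\item[2)] {\it Transmission:} The receiver and the adversary both see $C$. Of the two, only the receiver knows $K$.
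\item[3)] {\it Decryption:} The receiver outputs $\widehat X=\Psi(K,C)$.
\end{itemize}
The distribution of $C$ given $X=x$ is denoted by $W_x$. The cipher is \emph{deterministic} if $\Phi$ is a map. We call it an \emph{OS cipher} if, in addition, $\Psi(k,\Phi(k,x))$ does not depend on $k$. This is the class considered in \cite{OS}.

A \emph{matching} is a possibly empty subset of $\cX\times\cK$ in which no message and no key occurs twice. We need the following standard form of the Birkhoff--von Neumann theorem, whose derivation is recalled in Appendix~\ref{app:BvN}.

\begin{lemma}\label{lem:BvN}
For every $t\in\Omega$ there is a distribution $\nu$ on matchings such that
\begin{equation}\label{eq:BvN}
\nu\{c:(x,k)\in c\}=t(x,k)\quad\text{for all }(x,k).
\end{equation}
\end{lemma}

\section{Problem Set Up and Main Results}

\subsection{Problem Set Up}

\noindent\underline{\it Reliability Criterion:}
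Let $e_x=\Pr[\widehat X\ne X|X=x]$ and $p_{\rm e}=\sum_xp_X(x)e_x$. A cipher is \emph{error-free} if $p_{\rm e}=0$.

\noindent\underline{\it Security Criteria:}
Our main criterion is $I(X;C)$. We also consider Arimoto's conditional entropy~\cite{Arimoto} and the success probability of $L$ guesses,
\[
H_\alpha(X|C)=\frac{\alpha}{1-\alpha}\log\sum_c\Bigl(\sum_xp_{XC}(x,c)^\alpha\Bigr)^{1/\alpha},\qquad
P_L=\sum_c\max_{T\subseteq\cX,\,|T|\le L}\ \sum_{x\in T}p_{XC}(x,c),
\]
with $H_1(X|C)=H(X|C)$. We use the standard identities
\begin{equation}\label{eq:var}
I(X;C)=\min_\nu\sum_xp_X(x)D(W_x\|\nu),\qquad
H_\alpha(X|C)=-\min_\nu D_\alpha(p_{XC}\|1\times\nu),
\end{equation}
where $\nu$ ranges over distributions on $\cC$ and $(1\times\nu)(x,c)=\nu(c)$.

\begin{definition}
$\Delta^*(\varepsilon)$ is the infimum of $I(X;C)$ over ciphers with $p_{\rm e}\le\varepsilon$. Over error-free ciphers, $H^*_\alpha$ is the supremum of $H_\alpha(X|C)$, and $P_L^*$ is the infimum of $P_L$.
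\end{definition}

\begin{definition}
Let $\bm X$ and $\bm K$ be independent with distributions $p_X^n$ and $p_K^n$. Then $\Delta_n(\varepsilon)$ is the infimum of $I(\bm X;C)$ over OS ciphers with $p_{\rm e}\le\varepsilon$. As in \cite{OS}, $R_{\inf}(\varepsilon,\delta|p_X,p_K)$ is the infimum of $\limsup_n\frac1n\log|\cC^{(n)}|$ over sequences of OS ciphers that satisfy $p_{\rm e}\le\varepsilon$ and $I(\bm X;C)\le\delta$ for all large $n$. It is $+\infty$ if there is no such sequence.
\end{definition}

\subsection{Main Results}

The first theorem replaces the set of all ciphers by the polytope $\cA\times\Omega$.

\begin{theorem}[Reduction Theorem]\label{th:red}
Let $p$ be any distribution on $\cX\times\cK$.
\begin{itemize}
\item[a)] (Converse) For every cipher and every distribution $\nu$ on $\cC$, there is $(a,t)\in\cA\times\Omega$ such that, for all $x$,
\[
a_x(*)=e_x,\qquad (W_x,\nu)\succeq(a_x,t_x).
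\]
\item[b)] (Direct part) For every $(a,t)\in\cA\times\Omega$, there are a cipher and a distribution $\nu$ on $\cC$ such that, for all $x$,
\[
e_x\le a_x(*),\qquad (a_x,t_x)\succeq(W_x,\nu).
\]
\end{itemize}
\end{theorem}

The reduction is therefore exact for any criterion obtained by minimizing over $\nu$ a nondecreasing function of divergences between the $W_x$ and $\nu$. One example is the simulation-based criterion $\min_\nu\max_x\frac12\|W_x-\nu\|_1$ of \cite{IOS}. For mutual information we obtain the following.

\begin{corollary}\label{cor:MI}
a) For every $p$ and every $\varepsilon\in[0,1]$,
\begin{equation}\label{eq:MI}
\Delta^*(\varepsilon)=\min\Bigl\{\sum_xp_X(x)D(a_x\|t_x):\ (a,t)\in\cA\times\Omega,\ \sum_xp_X(x)a_x(*)\le\varepsilon\Bigr\},
\end{equation}
and some cipher attains this value. The right side is a convex program in $2|\cX||\cK|$ variables.

b) If $X\perp K$, the least error probability of a cipher with $I(X;C)=0$ is
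$\Pr[(r_X(X)+U)\,p_K(K)>1]$,
where $U$ is uniform on $[0,1]$ and independent of $(X,K)$.

c) If $X\perp K$, the least value of $\max_{p_X}I(X;C)$ over ciphers with $e_x=0$ for all $x$ is
\[
\min\Bigl\{D(p_K\|\tau):\ 0\le\tau(k)\le1/|\cX|\ \ \forall k,\ \ \sum_k\tau(k)\le1\Bigr\}.
\]
\end{corollary}

The probability in b) vanishes exactly under the condition of \cite{Ho} quoted in the introduction.

Let $\cU$ be the simplex of pairs of nonnegative vectors $u$ on $\cX$ and $v$ on $\cK$ with $\sum_xu(x)+\sum_kv(k)=1$. Such a pair describes an attack: guess $x$ with probability $u(x)$, or guess $\Psi(k,C)$ with probability $v(k)$. Against any error-free cipher, the guess is right with conditional probability at least $u(X)+v(K)$. For $\alpha\in(0,\infty)$ put $\rho=1/\alpha-1$ and
\[
\Lambda_\alpha(u,v):=\frac1\rho\log\E\bigl[(u(X)+v(K))^{-\rho}\bigr]\quad(\alpha\neq1),\qquad
\Lambda_1(u,v):=\E\log\frac1{u(X)+v(K)}.
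\]
For integers $\ell\ge0$ put
\[
g(\ell):=\max\{\Pr[X\in A\text{ or }K\in B]:\ A\subseteq\cX,\ B\subseteq\cK,\ |A|+|B|\le\ell\},
\]
and let $\hat g$ be the least concave majorant of $g$.

\begin{theorem}[Minimax Theorem]\label{th:minimax}
For every $p$, every $\alpha\in(0,\infty)$ and every integer $L\ge1$,
\begin{align}
H^*_\alpha&=\max_{t\in\Omega}\{-D_\alpha(p\|t)\}=\min_{(u,v)\in\cU}\Lambda_\alpha(u,v),\label{eq:minimax}\\
P^*_L&=\hat g(L).\label{eq:list}
\end{align}
Each value is attained by an error-free cipher, which may depend on $\alpha$ or $L$.
\end{theorem}

In particular, $H^*_\alpha$ and $P^*_L$ do not change when the message and the key are interchanged.

The optimal cipher may have many ciphertexts. The next theorem shows that a restriction on their number costs little, however large $\cK$ is.

\begin{theorem}\label{th:short}
For every $p$ and every integer $d\ge1$, there is an error-free cipher with
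\[
|\cC|\le(d+1)^2|\cX|,\qquad H(X|C)\ge H_1^*-\frac3d\log e .
\]
\end{theorem}

\begin{remark}
Suppose, as in \cite{OS}, that $X\perp K$ and that a source code $(\phi,\psi)$ is prescribed, so that the receiver must output $Y=\psi(\phi(X))$. Any such system induces an error-free cipher for $Y$, and $I(X;C)\ge I(Y;C)$, with equality if the sender uses $X$ only through $Y$. With private randomness, the least leakage is therefore exactly $H(Y)-H_1^*$, where $H_1^*$ is computed for $(Y,K)$.
\end{remark}

We next evaluate the optimum and compare it with deterministic encryption.

\begin{theorem}\label{th:closed}
Let $X\perp K$ and $\Gamma:=\E[\imath_X-\imath_K]^+$.
\begin{itemize}
\item[a)] We have
\begin{equation}\label{eq:closed}
\E\min\{\imath_X,\imath_K\}\ \le\ H_1^*\ \le\ \E\min\{\imath_X,\imath_K\}+\tfrac12\log e .
\end{equation}
Equivalently, $\Gamma-\frac12\log e\le\Delta^*(0)\le\Gamma$. Neither of the constants $0$ and $\frac12\log e$ can be improved.
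\item[b)] The \emph{rank pad} $C=(r_X(X)+r_K(K))\bmod|\cX|$ is deterministic and error-free, and it satisfies
\[
I(X;C)\le\Gamma+1<\Delta^*(0)+1.73 .
\]
\item[c)] Given a rational $p_K$, it is NP-hard to decide whether three equiprobable messages admit a deterministic error-free cipher with $I(X;C)=0$.
\end{itemize}
\end{theorem}

The right side of (\ref{eq:shannon}) is $\min\{\E\imath_X,\E\imath_K\}$. By part a), the true optimum is obtained, to within $0.73$ bits, by interchanging the minimum and the expectation. Part c) explains why we give only an additive approximation for deterministic ciphers.

Finally we return to the framework of \cite{OS}. Let $\sigma_X^2$ and $\sigma_K^2$ be the variances of the single-letter self-informations. Note that $\sigma_K=0$ if and only if $K$ is uniform on its support, and likewise for $X$. Let $Z,Z'$ be independent standard normal variables, and define $z_\varepsilon$ by $\Pr[Z>z_\varepsilon]=\varepsilon$, with $z_0=\infty$.

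\begin{theorem}\label{th:OS}
Fix $(p_X,p_K)$ and $\varepsilon\in[0,1)$. As $n\to\infty$,
\begin{equation}\label{eq:OS}
\Delta_n(\varepsilon)=\E\Bigl[\bigl[n(H(X)-H(K))+\sqrt n(\sigma_XZ-\sigma_KZ')\bigr]^+\,\ind\{Z\le z_\varepsilon\}\Bigr]+O(1).
\end{equation}
This leakage is attained, up to $O(1)$, with no more ciphertexts than there are codewords in the smallest fixed-length source code with error probability at most $\varepsilon$.
\end{theorem}

For example, if $H(X)=H(K)$, then $\Delta_n(0)=\sqrt{n(\sigma_X^2+\sigma_K^2)/(2\pi)}+O(1)$. If $H(X)<H(K)$, then (\ref{eq:OS}) says only that the leakage is bounded, and for $\varepsilon>0$ the exponential bound of \cite{OS} is stronger.

\begin{corollary}\label{cor:boundary}
Let $H(X)=H(K)$, $\varepsilon\in(0,1)$ and $\delta\in(0,\infty)$. Then
\[
R_{\inf}(\varepsilon,\delta|p_X,p_K)=
\begin{cases}
H(X)&\text{if }\sigma_K=\sigma_X=0,\\
H(X)&\text{if }\sigma_K=0<\sigma_X\text{ and }\varepsilon\ge1/2,\\
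+\infty&\text{otherwise.}
\end{cases}
\]
\end{corollary}

Together with \cite{OS}, this determines $R_{\inf}$ for all $(p_X,p_K)$. It depends on $\varepsilon$, so that the strong converse fails, exactly when $H(X)=H(K)$ and $\sigma_K=0<\sigma_X$.

\section{Proofs of Theorems \ref{th:red}, \ref{th:minimax} and \ref{th:short}}

\subsection{Proofs of Theorem \ref{th:red} and Corollary \ref{cor:MI}}\label{sec:red}

\noindent\underline{\it Converse:}
Fix a cipher and $\nu$. Let $S=K$ if $\widehat X=X$, and $S=*$ otherwise. For each $x$ define a channel from $\cC$ to $\cK\cup\{*\}$ by
\[
N_x(s|c):=\Pr[S=s\,|\,X=x,\,C=c],
\]
with $N_x(*|c)=1$ when $W_x(c)=0$. Let $a_x$ and $t_x$ be the images of $W_x$ and $\nu$ under $N_x$. Then $(W_x,\nu)\succeq(a_x,t_x)$ by definition. Since $a_x$ is the distribution of $S$ given $X=x$, we have $a_x(*)=e_x$ and $a\in\cA$.

The row sums of $t$ are at most one, because each $t_x$ is a distribution. For the column sums,
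\[
\sum_xt(x,k)=\sum_c\nu(c)\sum_xN_x(k|c)\MLeq{a}\sum_c\nu(c)\sum_x\ind\{\Psi(k,c)=x\}=1 .
\]
Step (a) holds because $(X,C,S)=(x,c,k)$ can occur only if $\Psi(k,c)=x$. Hence $t\in\Omega$.

\noindent\underline{\it Construction of the Cipher:}
Fix $(a,t)$, and let $\nu$ be any distribution satisfying (\ref{eq:BvN}). The ciphertexts are the matchings. Let $m_x(c)$ be the key matched to $x$ in $c$, or $*$ if there is none. By (\ref{eq:BvN}),
\[
\nu\{c:m_x(c)=s\}=t_x(s)\quad\text{for all }s\in\cK\cup\{*\}.
\]
If $t_x(s)>0$, let $N'_x(\cdot|s)$ be $\nu$ conditioned on $\{m_x=s\}$. Otherwise let it be a point mass at any matching with $m_x=s$.
\begin{itemize}
\item[1)] Given $(x,k)$, the sender sets $S=k$ with probability $a(x,k)/p(k|x)$, and $S=*$ otherwise. It then draws $C$ from $N'_x(\cdot|S)$. Pairs with $p(x,k)=0$ are encrypted arbitrarily.
\item[2)] The receiver outputs the message matched to $K$ in $C$, or an arbitrary message if there is none.
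\end{itemize}
If $S\ne*$, then $(X,K)\in C$ and decryption is correct. Given $X=x$, the variable $S$ has distribution $a_x$. Hence $e_x\le a_x(*)$, and
\[
W_x=\sum_sa_x(s)N'_x(\cdot|s),\qquad \nu=\sum_st_x(s)N'_x(\cdot|s).
\]
This is the relation $(a_x,t_x)\succeq(W_x,\nu)$, and Theorem~\ref{th:red} is proved. \done

\textit{Proof of Corollary \ref{cor:MI}:}
a) Theorem~\ref{th:red} a) with $\nu=p_C$, together with data processing, gives ``$\ge$'' in (\ref{eq:MI}). The objective is convex and lower semicontinuous on a nonempty polytope, so it has a minimizer. Theorem~\ref{th:red} b) and (\ref{eq:var}) turn the minimizer into a cipher that attains the value.

b) The objective in (\ref{eq:MI}) vanishes if and only if $a=t$. So the largest probability of correct decryption is the maximum of $\sum_{x,k}p_X(x)a(x,k)$ over $a\in\cA\cap\Omega$. The row constraints of $\Omega$ follow from $a\in\cA$, so each column can be optimized separately. Filling column $k$ in order of rank is optimal, and gives
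\[
a(x,k)=\min\{p_K(k),[1-r_X(x)p_K(k)]^+\}=p_K(k)\Pr[(r_X(x)+U)p_K(k)\le1].
\]

c) We have $\max_{p_X}I(X;C)=\min_\nu\max_xD(W_x\|\nu)$; see \cite{CK}. By Theorem~\ref{th:red}, the optimum is therefore $\min_{t\in\Omega}\max_xD(p_K\|t(x,\cdot))$. Replacing every row of $t$ by the average $\tau$ of the rows keeps $t$ in $\Omega$. By convexity, it does not increase the objective. A matrix whose rows all equal $\tau$ lies in $\Omega$ exactly under the stated constraints. \done

\subsection{Proof of Theorem \ref{th:minimax}}

\noindent\underline{\it First Equality in (\ref{eq:minimax}):}
If $a\in\cA$ and $a_x(*)=0$ for all $x$, then $a(x,k)=p(k|x)$. Consider an error-free cipher, and the channel that keeps $x$ and applies $N_x$ to $c$. It maps $p_{XC}$ to $p$, and $1\times\nu$ to the vector $(t_x(s))_{x,s}$. The entries with $s=*$ have $p$-probability zero, so data processing gives
\[
D_\alpha(p_{XC}\|1\times\nu)\ge D_\alpha(p\|t).
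\]
For the cipher constructed from $a(x,k)=p(k|x)$ and any $t\in\Omega$, the channels $N'_x$ give the reverse inequality. By (\ref{eq:var}), that cipher satisfies
\begin{equation}\label{eq:ach}
H_\alpha(X|C)\ge-D_\alpha(p\|t),
\end{equation}
and $H_\alpha^*=\sup_{t\in\Omega}\{-D_\alpha(p\|t)\}$. The next step shows that this supremum is attained.

\noindent\underline{\it Second Equality in (\ref{eq:minimax}):}
The function $\Lambda_\alpha$ is lower semicontinuous on the compact set $\cU$. Let $(u,v)$ be a minimizer and put $w(x,k)=u(x)+v(k)$.

We claim that $w>0$ on the support of $p$. If $\rho\ge0$, a zero would give $\Lambda_\alpha=\infty$. If $-1<\rho<0$, then $(u,v)$ maximizes $\E[w^{|\rho|}]$. Mix $(u,v)$ with the center of $\cU$, giving the center a small weight $\theta$. A zero of $w$ on the support would gain a positive multiple of $\theta^{|\rho|}$, while the other terms lose at most $O(\theta)$. This contradicts maximality, and the claim follows.

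On the support of $p$ define
\[
\tilde p:=\frac{p\,w^{-\rho}}{\E[w^{-\rho}]},\qquad t^*:=\frac{\tilde p}{w},
\]
and let both vanish elsewhere. Since $\alpha\rho=1-\alpha$, direct substitution shows that for every $t$,
\begin{equation}\label{eq:gap}
-D_\alpha(p\|t)=\Lambda_\alpha(u,v)-D_\alpha(\tilde p\,\|\,tw),
\end{equation}
where $tw$ is the entrywise product. This holds for $\alpha=1$ too, with $\tilde p=p$. If $t\in\Omega$, then
\begin{equation}\label{eq:mass}
\sum_{x,k}t(x,k)w(x,k)=\sum_xu(x)\sum_kt(x,k)+\sum_kv(k)\sum_xt(x,k)\le1 .
\end{equation}
So the last divergence in (\ref{eq:gap}) is nonnegative on $\Omega$. It is zero at $t=t^*$.

It remains to check that $t^*\in\Omega$. Move $(u,v)$ toward the vertex of $\cU$ belonging to a message $x_0$, so that $w$ becomes $(1-\theta)w+\theta\ind\{x=x_0\}$. The derivative of $\Lambda_\alpha$ at $\theta=0$ is
\[
-(\log e)\,\frac{\E[w^{-\rho-1}(\ind\{X=x_0\}-w)]}{\E[w^{-\rho}]}=(\log e)\Bigl(1-\sum_kt^*(x_0,k)\Bigr).
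\]
By minimality it is nonnegative, so the row sums of $t^*$ are at most one. The vertices belonging to keys give the same bound for the column sums. This proves (\ref{eq:minimax}).

\noindent\underline{\it Lower Bound in (\ref{eq:list}):}
For an error-free cipher, the list $A\cup\{\Psi(k,C):k\in B\}$ contains $X$ whenever $X\in A$ or $K\in B$. Hence $P_\ell\ge g(\ell)$ for all $\ell\ge0$. The sum of the $\ell$ largest entries of a nonnegative vector is concave in $\ell$. So $P_\ell$ is concave, and $P_L\ge\hat g(L)$.

\noindent\underline{\it Upper Bound in (\ref{eq:list}):}
We may assume $\hat g(L)<1$. Since $\hat g$ is concave and eventually equals one, $\lambda:=\hat g(L+1)-\hat g(L)$ is positive. Moreover $g(\ell)\le\hat g(L)+\lambda(\ell-L)$ for all $\ell$.

Form a network with an arc of capacity $\lambda$ from the source to each $x$, an arc of capacity $p(x,k)$ from $x$ to $k$, and an arc of capacity $\lambda$ from each $k$ to the sink. For a cut, let $A$ be the set of messages on the sink side, let $B$ be the set of keys on the source side, and put $\ell=|A|+|B|$. The capacity of the cut is
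\[
\lambda\ell+\Pr[X\notin A,\,K\notin B]\ge\lambda\ell+1-g(\ell)\ge\lambda L+1-\hat g(L).
\]
By the max-flow min-cut theorem, there is a matrix $F$ with $0\le F\le p$, with $t:=F/\lambda\in\Omega$, and with $\sum_{x,k}F(x,k)\ge\lambda L+1-\hat g(L)$. The error-free cipher constructed from $t$ satisfies
\[
P_L\MLeq{a}\lambda L+\sum_{x,c}[p_X(x)W_x(c)-\lambda\nu(c)]^+
\MLeq{b}\lambda L+\sum_{x,k}[p(x,k)-F(x,k)]^+\le\hat g(L).
\]
Step (a) applies $y\le\lambda\nu(c)+[y-\lambda\nu(c)]^+$ to the at most $L$ entries chosen for each $c$. Step (b) is data processing for the convex function $f(z)=[p_X(x)z-\lambda]^+$. \done

\subsection{Proof of Theorem \ref{th:short}}

Put $M=|\cX|$ and $N=(d+1)M$.

\noindent\underline{\it Merging Keys:}
Call $k$ light if $p_K(k)<1/(dM)$. Collect the light keys greedily into classes of probability less than $2/(dM)$, all but at most one of which have probability at least $1/(dM)$. Every other key forms its own class. Let $K'$ be the class of $K$, and let $p'$ be the distribution of $(X,K')$. Then $K'$ takes at most $dM+1\le N$ values, and a cipher for $(X,K')$ is also a cipher for $(X,K)$.

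Let $(u',v')$ and $t^*=p'/(u'+v')$ be the optimizers found above for $p'$ and $\alpha=1$. They give equality in (\ref{eq:mass}). So column $k'$ of $t^*$ sums to one whenever $v'(k')>0$, and
\[
v'(k')=\sum_xv'(k')t^*(x,k')\le\sum_xp'(x,k')=\Pr[K'=k'].
\]
In particular $v'<2/(dM)$ on the classes of light keys. Define $u=u'+2/(dM)$. Let $v=0$ on light keys and $v=v'$ on the other keys. Then $u(X)+v(K)\ge u'(X)+v'(K')$, and $(u,v)$ has total mass at most $1+2/d$. Normalizing $(u,v)$ and using (\ref{eq:minimax}), we obtain
\begin{equation}\label{eq:merge}
H_1^*(p)\le H_1^*(p')+\log(1+2/d).
\end{equation}

\noindent\underline{\it Rounding:}
The integer matrix $\lceil dNt^*\rceil$ has row and column sums at most $(d+1)N$. By K\"onig's edge coloring theorem~\cite{Schrijver}, it is a sum of $(d+1)N=(d+1)^2M$ incidence matrices of matchings. Let $\nu$ choose one of these uniformly. Then (\ref{eq:BvN}) holds with
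\[
t=\frac{\lceil dNt^*\rceil}{(d+1)N}\ge\frac{d}{d+1}\,t^* .
\]
Since $t>0$ on the support of $p'$, the error-free cipher of Section~\ref{sec:red} needs only these matchings. By (\ref{eq:ach}), it has $H(X|C)\ge H_1^*(p')-\log(1+1/d)$. Combining this with (\ref{eq:merge}) and $\log(1+z)\le z\log e$ completes the proof. \done

\section{Proofs of Theorems \ref{th:closed} and \ref{th:OS}}

\subsection{Proof of Theorem \ref{th:closed}}

Let $\eta(z)=-z\ln z$, with $\eta(0)=0$. The constant in (\ref{eq:closed}) comes from the following lemma, proved in Appendix~\ref{app:path}.

\begin{lemma}\label{lem:path}
Along any path from $(0,0)$ to $(1,1)$ in the $(y,z)$-plane that consists of finitely many rightward and upward segments,
\[
\int\bigl(\eta(z)\,dy+\eta(y)\,dz\bigr)\le\tfrac12 .
\]
\end{lemma}

\noindent\underline{\it Lower Bound in (\ref{eq:closed}):}
The matrix $t(x,k)=\min\{p_X(x),p_K(k)\}$ lies in $\Omega$, and $-D(p\|t)=\E\min\{\imath_X,\imath_K\}$. Now apply (\ref{eq:minimax}).

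\noindent\underline{\it Upper Bound in (\ref{eq:closed}):}
Put all messages and all keys in one list in order of nondecreasing probability, and let $\prec$ denote this order. Define
\[
z(x)=\Pr[K\prec x],\quad y(k)=\Pr[X\prec k],\quad u(x)=p_X(x)z(x),\quad v(k)=p_K(k)y(k).
\]
The total mass of $(u,v)$ is $\Pr[K\prec X]+\Pr[X\prec K]=1$. On the event $K\prec X$ we have $\min\{\imath_X,\imath_K\}=\imath_X$, and we bound $u(X)+v(K)$ from below by $u(X)$. On the complementary event we bound it by $v(K)$. This gives
\[
\Lambda_1(u,v)\le\E\min\{\imath_X,\imath_K\}+(\log e)\Bigl\{\sum_xp_X(x)\eta(z(x))+\sum_kp_K(k)\eta(y(k))\Bigr\}.
\]
Read the list in order, moving right by $p_X(x)$ at a message and up by $p_K(k)$ at a key. The expression in braces is the integral of Lemma~\ref{lem:path} along this path, which proves (\ref{eq:closed}).

The equivalent form follows from $\Delta^*(0)=H(X)-H_1^*$ and $\Gamma=H(X)-\E\min\{\imath_X,\imath_K\}$. Sharpness is proved in Appendix~\ref{app:sharp}.

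\noindent\underline{\it The Rank Pad:}
Let $R=r_X(X)+r_K(K)$, added as integers. Let $\mu_1\ge\mu_2\ge\cdots$ be the $|\cX|+|\cK|$ numbers $p_X(x)$ and $p_K(k)$ in sorted order. Their sum is $2$. If $r_X(x)=i$ and $r_K(k)=j$, then at least $(i+1)+(j+1)$ of these numbers are at least $\min\{p_X(x),p_K(k)\}$. Hence
\begin{equation}\label{eq:mu}
\mu_{R+2}\ge\min\{p_X(X),p_K(K)\}.
\end{equation}
Since $C$ is a function of $R$,
\[
I(X;C)\le I(X;R)\MEq{a}H(R)-H(K)\MLeq{b}\E\log\frac2{\mu_{R+2}}-H(K)
\MLeq{c}1+\E\max\{\imath_X,\imath_K\}-\E\imath_K=1+\Gamma .
\]
Step (a) uses $X\perp K$. Step (b) uses $\sum_{j\ge0}\mu_{j+2}/2\le1$. Step (c) uses (\ref{eq:mu}). As $1+\frac12\log e<1.73$, part b) follows. Part c) is proved in Appendix~\ref{app:NP}. \done

\begin{remark}
There is a universal version for memoryless sources and keys on a common alphabet $\cX$. Rank the sequences in $\cX^n$ by $q(\bm x)=1/(J_n|T(\bm x)|)$, where $T(\bm x)$ is the type class of $\bm x$ and $J_n\le(n+1)^{|\cX|}$ is the number of types. Form the $\mu_j$ from two copies of $q$. Since $q\ge P^n/J_n$ for every distribution $P$, the same chain gives $I(\bm X;C)\le\E[\imath_{\bm X}-\imath_{\bm K}]^++1+\log J_n$ for all $(p_X,p_K)$ simultaneously.
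\end{remark}

\subsection{Proofs of Theorem \ref{th:OS} and Corollary \ref{cor:boundary}}

We first prove a non-asymptotic statement. Let $X\perp K$, and let $Q_X,Q_K$ be the quantile functions of $\imath_X,\imath_K$. Define
\begin{equation}\label{eq:Geps}
\Gamma_\varepsilon:=\min_{\substack{h:\cX\to[0,1]\\ \E h(X)\ge1-\varepsilon}}\E\bigl[h(X)[\imath_X-\imath_K]^+\bigr]
=\int_0^{1-\varepsilon}\!\!\int_0^1[Q_X(y)-Q_K(z)]^+\,dz\,dy .
\end{equation}
The equality holds because $\E[b-\imath_K]^+$ is nonnegative and nondecreasing in $b$. It is therefore optimal for $h$ to select mass exactly $1-\varepsilon$ from the messages in order of rank.

\begin{proposition}\label{prop:OS}
Let $X\perp K$ and $\varepsilon\in[0,1)$. Every OS cipher with $p_{\rm e}\le\varepsilon$ has $I(X;C)\ge\Gamma_\varepsilon-1.3$. Some OS cipher with $p_{\rm e}\le\varepsilon$ has $I(X;C)\le\Gamma_\varepsilon+2.1$ and $|\cC|=\min\{|\cD|:p_X(\cD)\ge1-\varepsilon\}$.
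\end{proposition}

\textit{Proof:}
For an OS cipher, the set $\cD$ of correctly decrypted messages does not depend on the key. Put $\omega=p_X(\cD)\ge1-\varepsilon$. Then
\begin{align*}
I(X;C)&\MGeq{a}\omega\,I(X;C|X\in\cD)
\MGeq{b}\E\bigl[\ind\{X\in\cD\}[\imath_X+\log\omega-\imath_K]^+\bigr]-\tfrac12\log e\\
&\ge\Gamma_\varepsilon-\omega\log\frac1\omega-\tfrac12\log e\MGeq{c}\Gamma_\varepsilon-1.3 .
\end{align*}
Step (a) is the chain rule applied to the indicator of $\{X\in\cD\}$, as in \cite{OS}. Step (b) is Theorem~\ref{th:closed} a): given $X\in\cD$, the cipher is error-free, the key is still independent with distribution $p_K$, and the self-information of the message is $\imath_X+\log\omega$. Step (c) uses
\begin{equation}\label{eq:e}
z\log(1/z)\le(\log e)/e<0.54\qquad(0\le z\le1).
\end{equation}

For the construction, let $\cD$ be the shortest initial segment in rank order with $\omega=p_X(\cD)\ge1-\varepsilon$. Let $Y=X$ if $X\in\cD$, and let $Y$ be the message of rank $0$ otherwise. Apply the rank pad to $(Y,K)$. This is an OS cipher with $|\cD|$ ciphertexts and $p_{\rm e}\le\varepsilon$. By Theorem~\ref{th:closed} b),
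\[
I(X;C)=I(Y;C)\le1+\E[\imath_Y-\imath_K]^+ .
\]
On $\{X\notin\cD\}$ we have $\imath_Y\le-\log(1-\omega)$. Since $\imath_K\ge0$, this event contributes less than $0.54$ to the expectation, by (\ref{eq:e}). On $\{X\in\cD\}$ we have $\imath_Y\le\imath_X$. The last message of $\cD$ therefore also contributes less than $0.54$. The other messages of $\cD$ contribute at most $\Gamma_\varepsilon$, because the optimal $h$ described after (\ref{eq:Geps}) equals one on them. \done

\textit{Proof of Theorem \ref{th:OS}:}
Apply Proposition~\ref{prop:OS} to $(\bm X,\bm K)$. It remains to evaluate $\Gamma_\varepsilon$. We use the mean central limit theorem~\cite{Goldstein}: for i.i.d.\ variables $\xi_i$ with mean zero and variance $\sigma^2>0$, the $L^1(\mathbb R)$ distance between the distribution functions of $\xi_1+\dots+\xi_n$ and $\sigma\sqrt nZ$ is at most $\E|\xi_1|^3/\sigma^2$.

That distance equals the $L^1(0,1)$ distance between the two quantile functions. So $Q_{\bm X}$ and $Q_{\bm K}$ are within $O(1)$, in $L^1(0,1)$, of the quantile functions of $nH(X)+\sqrt n\sigma_XZ$ and $nH(K)+\sqrt n\sigma_KZ'$. When a variance vanishes, the corresponding distance is zero. Since $[\cdot]^+$ is $1$-Lipschitz, substituting these quantile functions changes the integral in (\ref{eq:Geps}) by $O(1)$. The resulting integral is the expectation in (\ref{eq:OS}). \done

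\textit{Proof of Corollary \ref{cor:boundary}:}
Write $H=H(X)=H(K)$. By Theorem~\ref{th:OS},
\[
\Delta_n(\varepsilon)=\kappa\sqrt n+O(1),\qquad
\kappa=\E\bigl[[\sigma_XZ-\sigma_KZ']^+\ind\{Z\le z_\varepsilon\}\bigr].
\]
We have $\kappa>0$ if $\sigma_K>0$, and also if $\sigma_K=0<\sigma_X$ and $\varepsilon<1/2$. In these cases the leakage tends to infinity, so $R_{\inf}=+\infty$.

In the other cases $\bm K$ is uniform on $2^{nH}$ sequences. Suppose that for all large $n$ there is a set $\cD$ with $|\cD|\le2^{nH}$ and $p_X^n(\cD)\ge1-\varepsilon$. Map the messages outside $\cD$ to a fixed element of $\cD$, and add the indices of message and key modulo $2^{nH}$. This OS cipher has rate $H$, zero leakage and $p_{\rm e}\le\varepsilon$. Since $R_{\inf}\ge H$ by the strong converse for source coding (see \cite{OS}), it suffices to find $\cD$.

If $\sigma_X=0$, take the support of $\bm X$. Otherwise $\varepsilon\ge1/2$, and we use a standard estimate; compare \cite{KV}. By the Berry--Esseen theorem, the distribution functions of $\imath_{\bm X}-nH$ and $\sigma_X\sqrt nZ$ differ by at most $\beta/\sqrt n$ for a constant $\beta$. Consequently, $\imath_{\bm X}$ falls in any interval of length one with probability at most $\beta'/\sqrt n$ for a constant $\beta'$. Fix $b>\beta\sigma_X\sqrt{2\pi}$ and let $\cD=\{\bm x:-\log p_X^n(\bm x)\le nH+b\}$. For all large $n$,
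\begin{align*}
p_X^n(\cD)&\ge\Pr[\sigma_X\sqrt nZ\le b]-\beta/\sqrt n\ge\tfrac12\ge1-\varepsilon,\\
|\cD|&=\E\bigl[2^{\imath_{\bm X}}\ind\{\bm X\in\cD\}\bigr]\le\frac{\beta'}{\sqrt n}\sum_{j\ge0}2^{nH+b-j}\le2^{nH}.
\end{align*}
So $\cD$ has both required properties. \done

\section{Conclusions}

For a known distribution of message and key on finite alphabets, and with private randomness at the sender, we obtained the exact trade-off between error probability and mutual information leakage. For error-free ciphers, the best equivocations and list-guessing probabilities are exactly those forced by trying messages and keys. For deterministic ciphers with an independent key our results are not exact: they hold up to an additive constant. This accuracy is enough to complete the determination of the optimal rate in the framework of \cite{OS}. We have not treated an adversary with side information about the key, or several separate senders.

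\appendix

\subsection{Proof of Lemma \ref{lem:BvN}}\label{app:BvN}

Let $D_1$ and $D_2$ be the diagonal matrices with entries $1-\sum_kt(x,k)$ and $1-\sum_xt(x,k)$, respectively. The square matrix
\[
\begin{pmatrix}t&D_1\\ D_2&t^{\mathsf T}\end{pmatrix}
\]
is doubly stochastic. By the Birkhoff--von Neumann theorem~\cite{Schrijver}, it is a convex combination of permutation matrices. The upper left block of each of these is the incidence matrix of a matching. \done

\subsection{Proof of Lemma \ref{lem:path}}\label{app:path}

The function
\[
V(y,z)=\frac{yz+\eta(yz)}2+\frac{(y-z)^2}4
\]
is continuous on $[0,1]^2$, with $V(0,0)=0$ and $V(1,1)=\frac12$. For $y>0$ and $z\ge0$,
\[
\frac{\partial V}{\partial y}-\eta(z)=\frac12\Bigl(z\ln\frac zy-z+y\Bigr)\ge0 .
\]
By symmetry, $\partial V/\partial z\ge\eta(y)$ for $z>0$. So the integral over each segment is at most the increase of $V$ along it. Summing over the segments proves the lemma. \done

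\subsection{Sharpness of the Constants in (\ref{eq:closed})}\label{app:sharp}

If $X$ and $K$ are both uniform, the lower bound in (\ref{eq:closed}) equals the upper bound (\ref{eq:shannon}), so it is attained.

For the other constant, fix integers $N\ge1$ and $b\ge2$. Let $X$ and $K$ be independent with the same distribution, which has levels $i=1,\dots,N$. Level $i$ contains $b^i$ symbols, each of probability $1/(Nb^i)$. For $x$ in level $i$ and $k$ in level $j$, put
\[
t(x,k)=\frac{1-1/b}{(N+1-\min\{i,j\})\,b^{\max\{i,j\}}}.
\]
In a row of level $i$, the levels $j\ge i$ contribute $1-1/b$ in total. The levels $j<i$ contribute at most $(1-1/b)\sum_{l\ge1}b^{-l}=1/b$. The same holds for columns, so $t\in\Omega$.

Let $I$ and $J$ be the levels of $X$ and $K$. They are independent and uniform on $\{1,\dots,N\}$. By (\ref{eq:minimax}),
\[
H_1^*-\E\min\{\imath_X,\imath_K\}\ge\E\log\frac{t(X,K)}{\min\{p_X(X),p_K(K)\}}
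=\log\Bigl(1-\frac1b\Bigr)+\E\log\frac N{N+1-\min\{I,J\}}.
\]
The variable $N+1-\min\{I,J\}$ is distributed as $\lceil N\max\{U,U'\}\rceil$, where $U,U'$ are independent and uniform on $[0,1]$. By dominated convergence, as $b,N\to\infty$ the right side tends to $\int_0^12z\log(1/z)\,dz=\frac12\log e$. \done

\subsection{Proof of Theorem \ref{th:closed} c)}\label{app:NP}

We reduce from the NP-complete problem PARTITION~\cite{Karp}: given positive integers $b_1,\dots,b_N$ with sum $2s$, decide whether some subset has sum $s$. Let $p_K(0)=1/3$, and let $p_K(i)=b_i/(3s)$ for $1\le i\le N$.

If such a subset exists, some function of $K$ is uniform on $\{0,1,2\}$. Adding it to the message modulo $3$ gives the required cipher.

Conversely, take a deterministic error-free cipher with $W_0=W_1=W_2$. The three ciphertexts $c_x=\Phi(0,x)$ are distinct, and $W_x(c_x)\ge1/3$. So the common distribution gives probability exactly $1/3$ to each $c_x$. The keys $k$ with $\Phi(k,0)=c_1$ then have total probability $1/3$, and key $0$ is not among them. The corresponding $b_k$ sum to $s$. \done

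\end{document}
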